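# Gradient-free optimisation via integration on convex objectives: exact stepsize conditions for convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Chopin, Fincato and Gerber minimise a function $l\colon\mathbb R^d\to\mathbb R$ by alternating a Bayesian update with a projection onto Gaussian laws of variance $\gamma_n\downarrow0$. If $\sum\gamma_n=\infty$ and $l$ is convex and Lipschitz with a unique minimiser, the ideal (exactly integrated) algorithm converges to it. We determine for which of these schedules uniqueness can be dropped. In dimension $d\ge2$, the iterates converge for every convex Lipschitz objective having a minimiser if and only if $\gamma_n=O(n^{-2/3})$. Otherwise, any non-empty compact convex set with empty interior is the solution set of such an objective on which every run accumulates at every minimiser. If the gradient is also $\alpha$-Hölder, $0<\alpha\le1$, the exact condition is $\sum\gamma_n^{(3+\alpha)/2}<\infty$. For $d\geq 3$, infinite differentiability does not relax the condition $\sum\gamma_n^2<\infty$. Only the critical schedules $\gamma_n\asymp n^{-2/3}$ can attain the algorithm's best worst-case rate $n^{-1/3}$, and the usual summability argument does not cover them. We treat them through a new convergence theorem for descent on convex smoothings.

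**Keywords:** gradient-free optimisation, smoothing, convex optimisation, convergence of iterates, counterexamples

Appendix A lists the notation.

## 1 Introduction

### 1.1 Motivation

Let $\pi_{\theta,\gamma}$ be the density of $\mathcal N(\theta,\gamma\mathbf I_d)$. To minimise $l\colon\mathbb R^d\to\mathbb R$ from its values alone, Andrieu et al. (2024) study the following procedure.

> **Algorithm 1 (ideal algorithm).** Given $\theta_1\in\mathbb R^d$ and stepsizes $\gamma_n\downarrow0$, for $n\ge1$:
>
> 1. *Bayesian update:* set $\tilde\pi_{n+1}\propto e^{-l}\,\pi_{\theta_n,\gamma_n}$.
> 2. *Reprojection:* let $\theta_{n+1}$ be the mean of $\tilde\pi_{n+1}$.

With $Z$ a standard Gaussian vector, define the Laplace functional and the Gaussian average of $l$ by
$$
l_\gamma(\theta)=-\log\mathbb E\,e^{-l(\theta+\sqrt\gamma Z)},\qquad \bar l_\gamma(\theta)=\mathbb E\,l(\theta+\sqrt\gamma Z).
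$$
Their key observation is that Algorithm 1 is the time-inhomogeneous gradient descent
$$
\theta_{n+1}=\theta_n-\gamma_n\nabla l_{\gamma_n}(\theta_n).\tag{1}
$$
They assume that $l$ is bounded below, strongly lower semi-continuous, and satisfies $|l(\theta')-l(\theta)|\le C+C\|\theta'-\theta\|^2$. For $\gamma_n=n^{-\beta}$ with $0<\beta<1$, they prove that the gradients in (1) vanish along a subsequence. They add that, for convex $l$, the algorithm converges to the minimiser. A similar statement appears in Andrieu et al. (2025).

This is correct when the minimiser is unique. Ordinary gradient descent on a smooth convex function needs no such assumption, so one may hope to remove it here too. The obstacle is that smoothing breaks ties between minimisers, and may break them differently at different scales. Since $\gamma_n$ is both the smoothing variance and the stepsize, it governs both the strength of this effect and the time that the algorithm has to respond. We find exactly when the effect prevents convergence.

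### 1.2 Exact conditions for convergence

A *schedule* is a non-increasing positive sequence with $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.

Let $\mathcal L$ be the class of convex Lipschitz functions on $\mathbb R^d$ that attain their minimum. The growth condition above bounds the subgradients of a convex function by $2C$. Hence $\mathcal L$ consists exactly of the convex objectives with a minimiser that are covered by the theorem of Andrieu et al. (2024). We use the following subclasses:

- $\mathcal L_0$: the function is continuously differentiable;
- $\mathcal L_\alpha$, for $0<\alpha\le1$: its gradient is $\alpha$-Hölder;
- $\mathcal L_\infty$: it is $C^\infty$, with bounded derivatives of every positive order.

The relevant conditions on the schedule are
$$
(\mathrm C_0)\quad\sup_n n\gamma_n^{3/2}<\infty,\qquad\qquad(\mathrm C_\alpha)\quad\sum_n\gamma_n^{(3+\alpha)/2}<\infty\quad(0<\alpha\le1).
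$$

**Theorem 1 (non-convergence).** *Consider Algorithm 1 with a given schedule.*

1. *Let $d\ge2$ and $\alpha\in[0,1]$, and assume that $(\mathrm C_\alpha)$ fails. Let $S\subset\mathbb R^d$ be non-empty, compact and convex, with empty interior. There exists $l\in\mathcal L_\alpha$ with $\operatorname{argmin}l=S$ such that, for every $\theta_1$, the set of accumulation points of $(\theta_n)$ is all of $S$. For $\alpha=0$, a single $l$ works for all the schedules $\gamma_n=\gamma_1n^{-\beta}$ with $0<\beta<2/3$.*
2. *Let $d\ge3$ and $\sum_n\gamma_n^2=\infty$. There exists a coercive $l\in\mathcal L_\infty$ such that $(\theta_n)$ fails to converge for every $\theta_1$.*

The conditions on the schedule are sharp.

**Theorem 2 (convergence).** *For every $l\in\mathcal L$, every schedule and every $\theta_1$, Algorithm 1 satisfies $l(\theta_n)\to\min l$. Moreover, $(\theta_n)$ converges to a minimiser if $(\mathrm C_0)$ holds, or if $l\in\mathcal L_\alpha$ and $(\mathrm C_\alpha)$ holds for some $\alpha\in(0,1]$.*

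Together, the two theorems give the following classification.

| Objectives | The iterates always converge if and only if | For $\gamma_n=\gamma_1n^{-\beta}$, $0<\beta\le1$ |
|---|---|---|
| $\mathcal L$ or $\mathcal L_0$, $d\ge2$ | $\gamma_n=O(n^{-2/3})$ | $\beta\ge2/3$ |
| $\mathcal L_\alpha$, $0<\alpha\le1$, $d\ge2$ | $\sum\gamma_n^{(3+\alpha)/2}<\infty$ | $\beta>2/(3+\alpha)$ |
| $\mathcal L_\infty$, $d\ge3$ | $\sum\gamma_n^2<\infty$ | $\beta>1/2$ |

The exponent $\beta=1/2$, used in the experiments of Andrieu et al. (2024), is excluded in every row.

The first row is not the limit of the second. Setting $\alpha=0$ would give $\sum\gamma_n^{3/2}<\infty$, which is what the standard argument requires. The true condition is weaker, and the gap contains every schedule with the best rate. To state this, let $\mathcal E_n$ be the supremum of $l(\theta_{n+1})-\min l$ over all $1$-Lipschitz $l\in\mathcal L$ and all $\theta_1$ within distance $1$ of a minimiser.

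**Theorem 3 (the critical schedules).** *Consider Algorithm 1 in a fixed dimension $d\geq1$.*

1. *Let $\gamma_n=\gamma_1n^{-2/3}$, let $l\in\mathcal L$ be $L$-Lipschitz, and let $R=\operatorname{dist}(\theta_1,\operatorname{argmin}l)$. Then, for all $n\ge1$,*
$$
l(\theta_{n+1})-\min l\le\Big(\frac{R^2}{2\gamma_1}+L\sqrt{d\gamma_1}+\frac{L^2\gamma_1}{2}\Big)n^{-1/3}.
$$
2. *If a schedule satisfies $\mathcal E_n=O(n^{-1/3})$, then $\gamma_n\asymp n^{-2/3}$ and $\mathcal E_n\asymp n^{-1/3}$.*

### 1.3 Beyond Algorithm 1

We prove Theorems 1 and 2 for a general stepsize $\eta_n$, not necessarily equal to $\gamma_n$. They hold unchanged for the proximal algorithm of Andrieu et al. (2024).

The proofs also cover the noiseless recursion $\theta_{n+1}=\theta_n-\eta_n\nabla l_{\gamma_n}(\theta_n)$ of Andrieu et al. (2025), and its analogue for $\bar l_\gamma$. Take $d\ge2$, $\eta_n\propto n^{-\iota}$ and $\gamma_n\propto n^{-\kappa}$, with $0<\kappa/2<\iota\le1$. Then these recursions converge for all $l\in\mathcal L$ if and only if $\iota+\kappa/2\ge1$.

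The result behind the critical case, Theorem 4, does not use the Gaussian kernel. It applies, for instance, to Nesterov's smoothing (Example 1).

### 1.4 Links to earlier work

Descent on a varying approximation of a convex function has been studied by Attouch and Cominetti (1996), Cominetti (1997) and Baillon and Cominetti (2001), among others. Convergence of the iterates is usually obtained from a well-behaved path of approximate minimisers, or from summable errors through quasi-Fejér monotonicity (Combettes, 2001). Wang et al. (2026) give a recent zeroth-order instance of the second approach. For a Lipschitz objective and smoothing radius $\sigma_n$, that approach requires $\sum\eta_n\sigma_n<\infty$. We replace this by $\sup_n\sigma_n\sum_{j\le n}\eta_j<\infty$ and show that the latter is exact. To our knowledge, both directions are new. The convergence of the values and the case $\alpha>0$ in Theorem 2 follow from standard arguments.

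Two ingredients of Section 2 have precedents in the study of rates. Tran-Dinh (2017) exploits the dependence of a smoothing on its parameter in order to decrease that parameter along the iterations. Zamani and Glineur (2023) compare subgradient iterates with convex combinations of a minimiser and earlier iterates.

The preference of Gaussian smoothing for minimisers with a small Hessian trace is known (Zhang et al., 2025). Ackermann and Peluchetti (2026) compare the preferences of $l_\gamma$ and $\bar l_\gamma$. Our examples make this preference oscillate across scales. They are close in spirit to the convex counterexamples of Bolte and Pauwels (2022), which include a non-convergent central path and non-convergent mirror descent.

With a fixed variance, (1) is also known as consensus hopping or mean-field path integral control. Fiedler and Borghi (2026) analyse it at low temperature, assuming a unique global minimiser.

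### 1.5 Organisation of the paper

Section 2 treats descent on general convex approximations. Section 3 verifies the required properties for Laplace functionals. Theorem 1 is proved in Section 4, and Theorems 2 and 3 in Section 5. Section 6 discusses the assumptions.

## 2 Results on descent with convex approximations

### 2.1 Overview

Let $f\colon\mathbb R^d\to[0,\infty)$ be lower semi-continuous, with $S=\{f=0\}\neq\emptyset$. Let $f_n\colon\mathbb R^d\to\mathbb R$ be approximations of $f$ at positive, non-increasing scales $\sigma_n\to0$. Let $\eta_n>0$ satisfy $t_n:=\sum_{j\le n}\eta_j\to\infty$. We consider sequences such that
$$
\|\theta_{n+1}-u\|^2+2\eta_n\{f_n(\theta_{n+1})-f_n(u)\}\le\|\theta_n-u\|^2\qquad\text{for all }u\in\mathbb R^d.\tag{2}
$$

This standard inequality holds for the step $\theta_{n+1}=\theta_n-\eta_n\nabla f_n(\theta_n)$ if $f_n$ is convex and $\nabla f_n$ is $\eta_n^{-1}$-Lipschitz. Indeed, the descent lemma and convexity give
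$$
2\eta_n\{f_n(\theta_{n+1})-f_n(u)\}\le2\langle\theta_n-\theta_{n+1},\theta_{n+1}-u\rangle+\|\theta_{n+1}-\theta_n\|^2,
$$
which is (2). It also holds for a proximal step on a convex $f_n$, because then $(\theta_n-\theta_{n+1})/\eta_n\in\partial f_n(\theta_{n+1})$.

If $f_n\ge0$, the choice $u=z\in S$ gives
$$
\|\theta_{n+1}-z\|^2\le\|\theta_n-z\|^2+2\eta_nf_n(z).\tag{3}
$$
Typically $f_n(z)\asymp\sigma_n$, which leads to the requirement $\sum\eta_n\sigma_n<\infty$. We go further by using a relation between different scales.

**Assumption A.**

1. $f\le f_{n+1}\le f_n$ for all $n$.
2. For all $m\le n$, $z\in S$ and $x\in\mathbb R^d$,
$$
f_n\Big(z+\frac{\sigma_n}{\sigma_m}(x-z)\Big)\le\frac{\sigma_n}{\sigma_m}f_m(x).
$$

Assumption A holds if $f_n=F(\cdot,\sigma_n)$, where $F$ is jointly convex on $\mathbb R^d\times[0,\infty)$ and $F(\cdot,\sigma)\ge F(\cdot,0)=f$.

**Lemma 1.** *Under Assumption A and (2), $f(\theta_n)\to0$.*

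*Proof.* Taking $u=\theta_n$ in (2) gives $f_n(\theta_{n+1})\le f_n(\theta_n)\le f_{n-1}(\theta_n)$. Hence $f_n(\theta_{n+1})$ decreases to some $v\ge0$. For $z\in S$, Assumption A.2 with $x=z$ gives $f_n(z)\to0$. If $v>0$, then (2) yields $\|\theta_{n+1}-z\|^2\le\|\theta_n-z\|^2-\eta_nv$ for large $n$, which contradicts $t_n\to\infty$. Therefore $0\le f(\theta_{n+1})\le f_n(\theta_{n+1})\to0$. ∎

### 2.2 Comparison with a moving point

Define the normalised values
$$
e_n=f_n(\theta_{n+1})/\sigma_n\ge0.
$$
We apply (2) at a point that slides from an earlier iterate towards a minimiser. The error in (3) is then replaced by one that involves only the decrease of $e_n$.

**Lemma 2.** *Suppose that Assumption A and (2) hold. Let $m\le n$, and let $c_j\ge0$ satisfy*
$$
e_m-e_j\le c_j(1-\sigma_j/\sigma_m),\qquad m<j\le n.
$$
*Then, for every $z\in S$,*
$$
\|\theta_{n+1}-z\|^2\le\|\theta_{m+1}-z\|^2+2\sum_{j=m+1}^nc_j\eta_j\sigma_j.
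$$

*Proof.* Put $x=\theta_{m+1}$, $\epsilon_j=\sigma_j/\sigma_m$ and $u_j=(1-\epsilon_j)z+\epsilon_jx$. Assumption A.2 gives $f_j(u_j)\le\sigma_je_m$. For every $\theta$,
$$
\|\theta-u_j\|^2=(1-\epsilon_j)\|\theta-z\|^2+\epsilon_j\|\theta-x\|^2-\epsilon_j(1-\epsilon_j)\|x-z\|^2.
$$
Write $a_j=\|\theta_j-z\|^2$ and $b_j=\|\theta_j-x\|^2$. For every $j>m$, inequality (2) at $u=u_j$ gives
$$
(1-\epsilon_j)(a_{j+1}-a_j)+\epsilon_j(b_{j+1}-b_j)\le2\eta_j\sigma_j(e_m-e_j).\tag{4}
$$
For $j\le n$, the right-hand side is at most $2c_j\eta_j\sigma_j(1-\epsilon_j)$.

We have $b_{m+1}=0$. As long as $\epsilon_j=1$, (4) gives $b_{j+1}\le b_j$, so the sequence stays at $x$. If this lasts until $j=n$, we are done. Otherwise, let $i$ be the first index above $m$ with $\epsilon_i<1$, so that $\theta_i=x$.

Divide (4) by $1-\epsilon_j$ and sum over $i\le j\le n$. The weights $\omega_j=\epsilon_j/(1-\epsilon_j)$ are non-increasing and $b_i=0$, so
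$$
\sum_{j=i}^n\omega_j(b_{j+1}-b_j)=\omega_nb_{n+1}+\sum_{j=i+1}^n(\omega_{j-1}-\omega_j)b_j\ge0.
$$
Dropping this sum proves the lemma. ∎

### 2.3 Convergence of time-inhomogeneous descent

**Theorem 4.** *Suppose that Assumption A and (2) hold, and that $K:=\sup_n\sigma_nt_n<\infty$. Then $(\theta_n)$ converges to a point of $S$.*

*Proof.* It suffices to find indices $m_k\to\infty$ and numbers $\delta_k\to0$ such that
$$
\|\theta_{n+1}-z\|^2\le\|\theta_{m_k+1}-z\|^2+\delta_k\qquad\text{for all }n\ge m_k,\ z\in S.\tag{5}
$$
Indeed, $(\theta_n)$ is then bounded. By Lemma 1 and lower semi-continuity, $(\theta_{m_k+1})$ has an accumulation point $z\in S$. Using this $z$ in (5) gives $\theta_n\to z$.

Suppose first that infinitely many $m$ satisfy $e_m\le e_j$ for all $j>m$. Then Lemma 2 gives (5) with $\delta_k=0$. Otherwise we discard finitely many terms, which preserves the assumptions, and may suppose that $\inf_ne_n$ is not attained. We proceed in three steps.

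*Step 1: choice of the indices.* For $k\ge0$, set
$$
r_k=2^{-k}\sigma_1,\quad N_k=\max\{n:\sigma_n\ge r_k\},\quad\mu_k=\min_{n\le N_k}e_n,\quad s_k=2(\mu_k-\mu_{k+2}).
$$
The $\mu_k$ are non-negative and non-increasing, so $s_k\geq 0$ and $\sum s_k<\infty$.

The function $\psi_k(n)=(1-\sigma_n/r_k)^+$ is non-decreasing. It vanishes for $n\le N_k$ and exceeds $1/2$ for $n>N_{k+1}$. Let $m_k$ be the smallest minimiser of
$$
n\mapsto e_n+s_k\psi_k(n),\qquad1\le n\le N_{k+2}.\tag{6}
$$
This function takes the value $\mu_k$ at some $n\le N_k$. For $n>N_{k+1}$, it is at least $\mu_{k+2}+s_k/2=\mu_k$. Consequently,
$$
m_k\le N_{k+1},\qquad e_{m_k}\le\mu_k.
$$

*Step 2: the indices are non-decreasing and tend to infinity.* Suppose that $m_{k+1}<m_k$. Both indices are then at most $N_{k+1}$, where $\psi_{k+1}$ vanishes, so $e_{m_{k+1}}\le e_{m_k}$. Since $\psi_k$ is non-decreasing, $m_{k+1}$ also minimises (6). This contradicts the choice of $m_k$. Thus $m_k\le m_{k+1}\le N_{k+2}$.

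Moreover, $e_{m_k}\le\mu_k\to\inf_ne_n$. The infimum is not attained, so $m_k\to\infty$.

*Step 3: the errors are summable.* For $m_k<j\le N_{k+2}$, minimality in (6) gives
$$
e_{m_k}-e_j\le s_k\{\psi_k(j)-\psi_k(m_k)\}\le s_k\mathbb 1\{j>N_k\}\Big(1-\frac{\sigma_j}{\sigma_{m_k}}\Big).
$$
To check the second inequality, let $j>N_k$. If $\sigma_{m_k}\ge r_k$, the difference in braces is $1-\sigma_j/r_k$. If $\sigma_{m_k}<r_k$, it is $(\sigma_{m_k}-\sigma_j)/r_k$. In both cases it is at most $1-\sigma_j/\sigma_{m_k}$.

Furthermore,
$$
\sum_{N_k<j\le N_{k+2}}\eta_j\sigma_j\le r_k\,t_{N_{k+2}}\le4\sigma_{N_{k+2}}t_{N_{k+2}}\le4K.
$$
Lemma 2 therefore gives
$$
\|\theta_{n+1}-z\|^2\le\|\theta_{m_k+1}-z\|^2+8Ks_k,\qquad m_k\le n\le m_{k+1}.
$$
Chaining these inequalities proves (5) with $\delta_k=8K\sum_{i\ge k}s_i$. ∎

**Example 1.** After adding a suitable constant multiple of $\sigma$, the smoothing $F(\theta,\sigma)$ of Nesterov (2005) is a supremum of affine functions of $(\theta,\sigma)$ that are non-decreasing in $\sigma$. It therefore satisfies Assumption A. Inequality (2) holds for gradient steps $\eta_n=c\sigma_n$ with $c$ small enough. If a minimiser exists, Theorem 4 gives convergence of the iterates for $\sigma_n\propto n^{-1/2}$, although $\sum\eta_n\sigma_n=\infty$.

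## 3 Laplace functionals of convex objectives

From now on, $\sigma=\sqrt\gamma$ and $\sigma_n=\sqrt{\gamma_n}$. In this section, $l\in\mathcal L$ is $L$-Lipschitz and normalised so that $\min l=0$. By Jensen's inequality, $0\le l_\gamma\le\bar l_\gamma$ and $l\le\bar l_\gamma$.

### 3.1 Descent inequality

**Lemma 3.** *The functions $l_\gamma$ and $\bar l_\gamma$ are convex and $L$-Lipschitz, and their gradients are $(L/\sigma)$-Lipschitz. The gradient of $l_\gamma$ is also $\gamma^{-1}$-Lipschitz.*

*Proof.* A convolution of log-concave functions is log-concave (Prékopa, 1973), so $l_\gamma$ is convex. Let $X$ have density proportional to $e^{-l}\pi_{\theta,\gamma}$. Differentiation under the integral gives
$$
\nabla l_\gamma(\theta)=\frac{\theta-\mathbb EX}\gamma=\mathbb E\nabla l(X),\qquad
\nabla^2l_\gamma(\theta)=\frac{\mathbf I_d}\gamma-\frac{\operatorname{Cov}(X)}{\gamma^2}=\frac{\operatorname{Cov}(\nabla l(X),X)}\gamma.
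$$
The first formula for the Hessian gives the bound $\gamma^{-1}$, which is the descent lemma of Andrieu et al. (2024). Together with convexity, it also gives $\operatorname{Cov}(X)\preceq\gamma\mathbf I_d$. The second formula and the Cauchy–Schwarz inequality then give the bound $L/\sigma$.

The function $\bar l_\gamma$ is an average of convex functions, and the formulas involving $\nabla l$ hold for it with $X\sim\pi_{\theta,\gamma}$. ∎

**Definition 1.** Given $\sigma_n$ and $\eta_n$ as in Section 2, a *run* is a sequence that satisfies (2) for all large $n$, either with $f_n=l_{\gamma_n}$ throughout or with $f_n=\bar l_{\gamma_n}$ throughout.

By Lemma 3, Algorithm 1 produces a run with $\eta_n=\gamma_n$. So does the proximal algorithm of Andrieu et al. (2024), which takes proximal steps on $\bar l_{\gamma_n}$. Gradient descent on either smoothing produces a run if $\eta_n\le\sigma_n/L$ for large $n$.

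We prove Theorems 1 and 2 for all runs, with $(\mathrm C_\alpha)$ replaced by
$$
(\mathrm B_0)\quad\sup_n\sigma_nt_n<\infty,\qquad\qquad(\mathrm B_\alpha)\quad\sum_n\eta_n\sigma_n^{1+\alpha}<\infty\quad(0<\alpha\le1).
$$
For $\eta_n=\gamma_n$ the two sets of conditions agree. When $\alpha=0$, this is because $t_n\ge n\gamma_n$, while $\gamma_n=O(n^{-2/3})$ implies $t_n=O(n^{1/3})$.

### 3.2 Comparison between scales

The map $(\theta,\sigma)\mapsto\bar l_{\sigma^2}(\theta)$ is jointly convex, so $f_n=\bar l_{\gamma_n}$ satisfies Assumption A. The Laplace functional need not be jointly convex. We correct it by a constant, which leaves (2) unchanged.

**Lemma 4.** *The functions $f_n=l_{\gamma_n}+L^2\gamma_n/2$ satisfy Assumption A with $f=l$.*

*Proof.* Write $F(x,\sigma)=l_{\sigma^2}(x)+L^2\sigma^2/2$. Fix $(x,\sigma)$, put $Y=l(x+\sigma Z)$, and define
$$
G(\epsilon)=-\epsilon^{-1}\log\mathbb Ee^{-\epsilon Y}+\epsilon L^2\sigma^2/2,\qquad\epsilon>0.
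$$
We follow Herbst's argument (Ledoux, 2001, Section 5.1). The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}(\varphi(Z)^2)\le2\mathbb E\|\nabla\varphi(Z)\|^2$. Since $Y$ is an $L\sigma$-Lipschitz function of $Z$, taking $\varphi(Z)=e^{-\epsilon Y/2}$ gives
$$
G'(\epsilon)=\frac{L^2\sigma^2}2-\frac{\operatorname{Ent}(e^{-\epsilon Y})}{\epsilon^2\,\mathbb Ee^{-\epsilon Y}}\ge0.
$$
In particular, $F(x,\sigma)=G(1)\ge G(0+)=\mathbb EY\ge l(x)$.

If $l(z)=0$ and $0<\epsilon\le1$, convexity gives $l(z+\epsilon(x-z)+\epsilon\sigma Z)\le\epsilon Y$. Therefore
$$
F(z+\epsilon(x-z),\epsilon\sigma)\le\epsilon G(\epsilon)\le\epsilon G(1)=\epsilon F(x,\sigma),
$$
which is Assumption A.2.

Finally, $e^{-l_\gamma}$ solves the heat equation. By Lemma 3,
$$
\partial_\gamma l_\gamma=\tfrac12\big(\Delta l_\gamma-\|\nabla l_\gamma\|^2\big)\ge-L^2/2.
$$
Thus $F$ is non-decreasing in $\sigma$, and Assumption A.1 holds. ∎

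**Corollary 1.** *Every run satisfies $l(\theta_n)\to0$. If $\operatorname{argmin}l$ is compact, every run is bounded and $\operatorname{dist}(\theta_n,\operatorname{argmin}l)\to0$.*

*Proof.* Apply Lemma 1 to a tail of the run. A finite convex function with a non-empty compact set of minimisers is coercive. ∎

## 4 Proof of Theorem 1

### 4.1 Overview

The graph of each objective below is a valley whose floor is the set of minimisers. Smoothing favours the places where the valley is widest. The next example shows the mechanism.

**Example 2.** Let $l(x,y)=\sqrt{x^2+y^2}-x$, whose minimisers form a half-line. If $\sum\gamma_n^2=\infty$, Algorithm 1 escapes to infinity from every starting point.

Indeed, $l_\gamma$ is non-increasing in $x$, so the first coordinate $x_n$ of $\theta_n$ is non-decreasing. Suppose that $x_n\le a$ for all $n$, where $a>0$. As $l_\gamma$ is convex and even in $y$, we have $l_{\gamma_n}(\theta_{n+1})\ge l_{\gamma_n}(a,0)$. A Taylor expansion gives $l_\gamma(x,0)=\gamma/(2x)+o(\gamma)$ for each $x>0$. By (2), $\|\theta_n-(2a,0)\|^2$ then eventually decreases by at least $\gamma_n^2/(4a)$ per step, which is impossible.

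To obtain bounded runs that do not converge, we make the widest place depend on the scale. The following lemma forces every run to follow it.

**Lemma 5.** *Let $l\in\mathcal L$ be coercive. Let $(z_k)$ be bounded, let $U_k\subset\mathbb R^d$, and let $I_k$ be finite intervals of integers with $\min I_k\to\infty$. Suppose that, for all large $k$,*
$$
l_{\gamma_n}(\theta)-\bar l_{\gamma_n}(z_k)\ge v_{k,n}\qquad\text{for }n\in I_k,\ \theta\notin U_k,
$$
*where $\sum_{n\in I_k}\eta_nv_{k,n}\to\infty$. Then, for every run and all large $k$, some $n\in I_k$ satisfies $\theta_{n+1}\in U_k$.*

*Proof.* For either type of run, $l_{\gamma_n}\le f_n\le\bar l_{\gamma_n}$. If the conclusion fails for a large $k$, summing (2) over $I_k$ with $u=z_k$ gives
$$
2\sum_{n\in I_k}\eta_nv_{k,n}\le\sup_{n,j}\|\theta_n-z_j\|^2.
$$
The right-hand side is finite by Corollary 1, so this happens for only finitely many $k$. ∎

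**Remark 1.** By Jensen's inequality, $(al)_\gamma\ge a\,l_\gamma$ for $0<a\le1$. The hypothesis of Lemma 5 therefore passes from $l$ to $al$, and the examples below can be given arbitrarily small Lipschitz constants.

Throughout this section, $\chi(t)=\int_0^te^{-1/s}\,\mathrm ds$ for $t>0$, and $\chi(t)=0$ for $t\le0$. This function is convex, non-decreasing and $C^\infty$, with bounded derivatives of every positive order. For $t>0$ it satisfies $0<\chi(t)\le\min\{t,t^3\}$.

### 4.2 Runs that accumulate at every minimiser

Fix $\alpha\in[0,1]$ and let $\zeta\sim\mathcal N(0,1)$. For $0<\rho\le1$, define the range of scales
$$
J_\rho=[\rho/2,\rho]\quad\text{if }\alpha=0,\qquad J_\rho=[\rho,1]\quad\text{if }\alpha>0.
$$
The next lemma provides cross-sections of a valley. Their width parameter $w$ is felt at the scales in $J_\rho$, and they are flat below the scale $\rho$.

**Lemma 6.** *There are functions $h_\rho\colon\mathbb R^2\to[0,\infty)$, $0<\rho\le1$, with the following properties.*

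1. *$h_\rho(w,y)$ is convex, non-increasing in $w$ and even in $y$.*
2. *$h_\rho$ is $C^1$. Uniformly in $\rho$, its gradient is bounded and, if $\alpha>0$, $\alpha$-Hölder.*
3. *$h_\rho(w,y)\le|y|^{1+\alpha}\mathbb 1\{|y|>\rho\}$ for $w\ge1$.*
4. *Put $H_\rho(w,\sigma)=\mathbb Eh_\rho(w,\sigma\zeta)$. For $1\le w<w'$, there is $c>0$ such that*
$$
H_\rho(w,\sigma)-H_\rho(w',\sigma)\ge c\,\sigma^{1+\alpha}\qquad\text{for all }\rho\in(0,1],\ \sigma\in J_\rho.
$$

*Proof.* For $\alpha=0$, take
$$
h_\rho(w,y)=\rho\chi(y/\rho-w)+\rho\chi(-y/\rho-w).
$$
Properties 1–3 follow from those of $\chi$. The difference in Property 4 equals $2\rho\,\mathbb E[\chi(s\zeta-w)-\chi(s\zeta-w')]$ with $s=\sigma/\rho$. This expectation is positive and continuous in $s\in[1/2,1]$, so it has a positive lower bound.

For $\alpha>0$, put $p=1+\alpha$ and $u=(|y|-\rho)^+$, and take
$$
h_\rho(w,y)=N-w,\qquad N=\big\{|w|^p+((1-w)^+)^p+u^p\big\}^{1/p}.
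$$
The function $N$ is convex, being the $\ell^p$ norm of non-negative convex functions. It satisfies $N\ge\max\{|w|,1/2\}$, and
$$
\partial_wh_\rho=\operatorname{sgn}(w)\Big(\frac{|w|}N\Big)^\alpha-\Big(\frac{(1-w)^+}N\Big)^\alpha-1\le0,\qquad\partial_yh_\rho=\operatorname{sgn}(y)\Big(\frac uN\Big)^\alpha.
$$
The ratios $w/N$, $(1-w)^+/N$ and $\operatorname{sgn}(y)u/N$ are bounded and Lipschitz, uniformly in $\rho$. This proves Properties 1 and 2.

For $w\ge1$ we have $h_\rho=(w^p+u^p)^{1/p}-w\le u^p$, which proves Property 3. In the same region,
$$
-\partial_wh_\rho=1-\{1+(u/w)^p\}^{-\alpha/p}.
$$
This is at least a constant times $u^p$ when $u\le3$ and $w$ stays in a bounded subset of $[1,\infty)$. If $\sigma\in J_\rho$, $y=\sigma\zeta$ and $2\le|\zeta|\le3$, then $\sigma\le u\le3$. Integrating in $w$ on this event proves Property 4. ∎

*Proof of Theorem 1, part 1.* Assume that $(\mathrm B_\alpha)$ fails. Runs are equivariant under rigid motions, so we may suppose that $S\subset\mathbb R^{d-1}\times\{0\}$. Write $\theta=(x,y)$ and $Z=(Z',\zeta)$ accordingly. Choose points $z_k=(\xi_k,0)\in S$ such that every point of $S$ is the limit of a subsequence.

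*Step 1: scales.* Put $\lambda_k=2^{-k^2}$ and $\rho_0=1$. We choose a decreasing sequence $\rho_k$ and finite intervals $I_k$ such that
$$
\sigma_n\in J_{\rho_k}\ \text{ and }\ \sigma_n\le\lambda_k^2\rho_{k-1}\quad(n\in I_k),\qquad\lambda_k\sum_{n\in I_k}\eta_n\sigma_n^{1+\alpha}\to\infty.\tag{7}
$$

If $\alpha>0$, start $I_k$ late enough that $\sigma_n\le\lambda_k^2\rho_{k-1}$. Make it long enough that the last expression in (7) exceeds $k$, and set $\rho_k=\min_{n\in I_k}\sigma_n$.

If $\alpha=0$, consider the finite sums
$$
D_i=\sum_{n:\ 2^{-i-1}<\sigma_n\le2^{-i}}\eta_n\sigma_n,\qquad i\in\mathbb Z.
$$
If they were all at most $D$, summing a geometric series would give $t_n\le4D/\sigma_n$, which is $(\mathrm B_0)$. They are therefore unbounded as $i\to\infty$. Choose $i$ with $2^{-i}\le\lambda_k^2\rho_{k-1}$ and $\lambda_kD_i\ge k$. Set $\rho_k=2^{-i}$, and let $I_k$ be the index set of $D_i$.

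In both cases, (7) implies $\min I_k\to\infty$.

*Step 2: the objective.* Let $A=3+\operatorname{diam}S$ and $W(x)=A-\sqrt{1+\|x\|^2}$. Define
$$
l(x,y)=\chi\big(\operatorname{dist}((x,y),S)\big)+\sum_{k\ge1}\lambda_kh_{\rho_k}\big(W(x-\xi_k),y\big).\tag{8}
$$
Since $W$ is concave, Property 1 shows that every term is convex. If $(x,0)$ is within distance $1$ of $S$, then $W(x-\xi_k)\ge1$ for all $k$. By Property 3, the sum vanishes on $S$. Hence $\min l=0$ and $\operatorname{argmin}l=S$.

The first term of (8) has gradient $\nabla\Phi(\theta-P_S\theta)$, where $\Phi=\chi(\|\cdot\|)$ and $P_S$ is the projection onto $S$. This gradient is bounded and Lipschitz, and so is $\nabla W$. Property 2 and $\sum\lambda_k<\infty$ now give $l\in\mathcal L_\alpha$.

Fix $\delta\in(0,1)$ and put
$$
w=A-\sqrt{1+\delta^2},\qquad w'=A-\sqrt{1+\delta^2/4},
$$
so that $1\le w<w'$. In the next two steps, $n\in I_k$, $\sigma=\sigma_n$ and $\gamma=\sigma^2$. Constants may depend on $\delta$, but not on $k$ or $n$.

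*Step 3: a lower bound away from $z_k$.* Let $\|x-\xi_k\|\ge2\delta$, and let $g$ be the $k$th term of the sum in (8). The function $g_\gamma$ is convex and even in $y$. Using $-\log s\ge1-s$, we get
$$
l_\gamma(x,y)\ge g_\gamma(x,y)\ge g_\gamma(x,0)\ge\mathbb E\big[1-e^{-g(x+\sigma Z',\,\sigma\zeta)}\big].
$$
The event $\{\sigma\|Z'\|\le\delta\}$ is independent of $\zeta$ and has probability at least $1-d\sigma^2/\delta^2$. On this event, $g(x+\sigma Z',\sigma\zeta)\ge\lambda_kh_{\rho_k}(w,\sigma\zeta)$. The inequality $1-e^{-s}\ge s-s^2/2$ and Property 3 then give
$$
l_\gamma(x,y)\ge\lambda_kH_{\rho_k}(w,\sigma)-C\lambda_k\sigma^{2+\alpha}.\tag{9}
$$

*Step 4: an upper bound at $z_k$.* If $\sigma\|Z\|>\delta/2$, the Lipschitz property gives $l(z_k+\sigma Z)\le C\sigma^3\|Z\|^3$. If $\sigma\|Z\|\le\delta/2$, the terms of (8) at $z_k+\sigma Z$ are bounded as follows:

- the distance term, by $\sigma^3\|Z\|^3$;
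- the term $j<k$, by $\lambda_j|\sigma\zeta|^{2+\alpha}/\rho_{k-1}$, using Property 3;
- the term $j=k$, by $\lambda_kh_{\rho_k}(w',\sigma\zeta)$;
- the term $j>k$, by $\lambda_j|\sigma\zeta|^{1+\alpha}$.

Taking expectations and using (7), we obtain
$$
\bar l_\gamma(z_k)\le\lambda_kH_{\rho_k}(w',\sigma)+C(\lambda_k^2+\lambda_{k+1})\sigma^{1+\alpha}.\tag{10}
$$

*Step 5: conclusion.* As $k\to\infty$, the error terms in (9) and (10) are $o(\lambda_k)\sigma^{1+\alpha}$, uniformly in $n\in I_k$. By Property 4, for all large $k$,
$$
l_{\gamma_n}(x,y)-\bar l_{\gamma_n}(z_k)\ge\tfrac c2\lambda_k\sigma_n^{1+\alpha}\qquad\text{if }n\in I_k,\ \|x-\xi_k\|\ge2\delta.
$$
By (7) and Lemma 5, for all large $k$ every run has an iterate $\theta_{n+1}$, $n\in I_k$, with $\|x_{n+1}-\xi_k\|<2\delta$. By Corollary 1, $\operatorname{dist}(\theta_n,S)\to0$. Since $\delta$ is arbitrary, the set of accumulation points is exactly $S$.

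For the last assertion of part 1, take $\alpha=0$ and $\rho_k=4^{-k^3}$, so that $\rho_k\le\lambda_k^2\rho_{k-1}$. The objective (8) then does not depend on the schedule. For $\eta_n=\gamma_n=\gamma_1n^{-\beta}$, let $I_k=\{n:\rho_k/2<\sigma_n\le\rho_k\}$. Then
$$
\lambda_k\sum_{n\in I_k}\eta_n\sigma_n\asymp2^{-k^2}\rho_k^{\,3-2/\beta},
$$
which tends to infinity for every $\beta<2/3$. Thus (7) holds. ∎

### 4.3 An infinitely differentiable example

Here the smoothing pushes in one fixed direction. We steer the iterates with successively weaker walls of alternating tilt.

*Proof of Theorem 1, part 2.* Assume that $\sum\eta_n\gamma_n=\infty$. Write $\theta=(x,w,y,v)\in\mathbb R^3\times\mathbb R^{d-3}$, omitting $v$ if $d=3$. Define
$$
\varphi_0(\theta)=\sqrt{w^2+y^2+\chi(1-w)^2}-w+\chi(|x|-1)+\chi(\|v\|),
$$
$$
\varphi_j(\theta)=\chi\big(w-1-4^{-j}(2+(-1)^jx)\big),\qquad j\ge1.
$$
These functions are non-negative and convex. The square root is bounded away from zero, so they are $C^\infty$. Their derivatives of each positive order are bounded uniformly in $j$.

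We take $l=\varphi_0+\sum_{j\ge1}\lambda_j\varphi_j$, where $\lambda_1=1$ and the coefficients $0<\lambda_{j+1}\le\lambda_j/2$ are chosen inductively. Any such $l$ belongs to $\mathcal L_\infty$. It is coercive, since its minimisers form the segment with end points $(\pm1,1,0,0)$.

Suppose that $\lambda_1,\dots,\lambda_k$ have been chosen, and put $g=\varphi_0+\sum_{j=1}^k\lambda_j\varphi_j$. The zero set of $g$ is the compact set
$$
S_k=\big\{|x|\le1,\quad1\le w\le1+4^{-k}(2+(-1)^kx),\quad y=0,\quad v=0\big\}.
$$
All derivatives of $\chi$ vanish wherever $\chi$ does. On $S_k$ we therefore have $\nabla g=0$ and $\Delta g=1/w$. The unique minimiser of $\Delta g$ on $S_k$ is
$$
z_k=\big((-1)^k,\ 1+3\cdot4^{-k},\ 0,\ 0\big).
$$

Apply Taylor's formula to $g(z_k+\sigma Z)$ and to $e^{g(\theta)-g(\theta+\sigma Z)}$. Since the derivatives of $g$ are bounded, we obtain, uniformly in $\theta$,
$$
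\bar g_\gamma(z_k)=\tfrac\gamma2\Delta g(z_k)+O(\gamma^{3/2}),\qquad
g_\gamma(\theta)=g(\theta)+\tfrac\gamma2\big(\Delta g(\theta)-\|\nabla g(\theta)\|^2\big)+O(\gamma^{3/2}).
$$
We claim that, for some $c_k>0$ and all small $\gamma$,
$$
g_\gamma(\theta)-\bar g_\gamma(z_k)\ge2c_k\gamma\qquad\text{whenever }\|\theta-z_k\|\ge1/k.\tag{11}
$$
Otherwise, there are $\gamma'_i\to0$ and $\theta'_i$ with $\|\theta'_i-z_k\|\ge1/k$ and
$$
\limsup_i g_{\gamma'_i}(\theta'_i)/\gamma'_i\le\Delta g(z_k)/2.
$$
The expansion gives $g(\theta'_i)\to0$, so a subsequence converges to some $\theta_*\in S_k\setminus\{z_k\}$. Since $g\ge0$ and $\nabla g(\theta_*)=0$, it also gives $\Delta g(\theta_*)\le\Delta g(z_k)$. This contradicts the uniqueness of $z_k$ and proves (11).

Choose a finite interval $I_k\subset[k,\infty)$ such that (11) holds for $\gamma=\gamma_n$, $n\in I_k$, and $c_k\sum_{n\in I_k}\eta_n\gamma_n\ge k$. The constant $M=\sup_{i,j,n}\mathbb E\varphi_j(z_i+\sigma_nZ)$ is finite and does not depend on the coefficients. Choose $0<\lambda_{k+1}\le\lambda_k/2$ so that
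$$
2M\lambda_{k+1}\le c_k\min_{n\in I_k}\gamma_n.
$$
This completes the induction.

For $n\in I_k$, the resulting objective satisfies $l_{\gamma_n}\ge g_{\gamma_n}$ and $\bar l_{\gamma_n}(z_k)\le\bar g_{\gamma_n}(z_k)+c_k\gamma_n$. By (11), Lemma 5 applies with $v_{k,n}=c_k\gamma_n$ and $U_k=\{\|\theta-z_k\|<1/k\}$. Every run therefore accumulates at both $(1,1,0,0)$ and $(-1,1,0,0)$. ∎

## 5 Proofs of Theorems 2 and 3

We again normalise $\min l=0$.

*Proof of Theorem 2.* Convergence of the values is Corollary 1. Under $(\mathrm B_0)$, Section 3.2 shows that Theorem 4 applies to a tail of any run.

Now let $l\in\mathcal L_\alpha$ with $\alpha>0$, and assume $(\mathrm B_\alpha)$. At a minimiser $z$ we have $\nabla l(z)=0$, so $l_\gamma(z)\le\bar l_\gamma(z)\le C\sigma^{1+\alpha}$. The errors in (3) are then summable, and $\|\theta_n-z\|$ converges for every minimiser $z$. The run is thus bounded and has an accumulation point, which is a minimiser by Corollary 1. Taking this point as $z$ proves convergence. ∎

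*Proof of Theorem 3, part 1.* Take $f_n$ from Lemma 4 and $\eta_n=\gamma_n$, so that $\eta_n\sigma_n=\sigma_1^3/n$. Let $z$ be the minimiser closest to $\theta_1$, and put
$$
a_n=\|\theta_n-z\|^2,\qquad q_n=\frac{n\{1-(1-1/n)^{1/3}\}}{2\sigma_1^3}.
$$
The function $s\mapsto1-(1-s)^{1/3}$ is convex on $[0,1]$ and vanishes at $0$. Hence $q_n$ is non-increasing.

For $n\ge2$, apply (4) with $m=n-1$ and $j=n$. There $b_n=0$, so
$$
e_n+q_na_{n+1}\le e_{n-1}+q_na_n\le e_{n-1}+q_{n-1}a_n.
$$
For $n=1$, inequality (2) with $u=z$ gives
$$
e_1+q_1a_2\le\frac{R^2}{2\sigma_1^3}+\frac{f_1(z)}{\sigma_1}\le\frac{R^2}{2\sigma_1^3}+L\sqrt d+\frac{L^2\sigma_1}2.
$$
The result follows from $l(\theta_{n+1})\le f_n(\theta_{n+1})=\sigma_1n^{-1/3}e_n$. ∎

*Proof of Theorem 3, part 2.* Assume that $\mathcal E_n=O(n^{-1/3})$. We use objectives that depend only on the first coordinate $x$.

First take $l=\max\{x,-x/2\}$ and $\theta_1=0$. Then $|x_n|\le2\mathcal E_{n-1}=O(n^{-1/3})$. Suppose that $N^{1/3}\sigma_N\to\infty$ along a subsequence. Along it, $x_n/\sigma_n\to0$ uniformly for $N/2\le n\le N$. The formula $\nabla l_\gamma=\mathbb E\nabla l(X)$ in Lemma 3 then gives
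$$
\partial_xl_{\gamma_n}(\theta_n)\to\tfrac12\cdot1-\tfrac12\cdot\tfrac12=\tfrac14,
$$
uniformly in the same range. During these steps, $x_n$ moves by at least $N\gamma_N/16\to\infty$, which contradicts $x_n\to0$. Hence $\gamma_n=O(n^{-2/3})$ and $t_n=O(n^{1/3})$.

Next fix $n$ with $t_n\ge1/2$, and take $l=x^+/(2t_n)$ and $x_1=1$. The $j$th step has length at most $\gamma_j/(2t_n)$, so $x_{n+1}\ge1/2$. Thus
$$
\mathcal E_n\ge1/(4t_n).
$$
It follows that $\mathcal E_n\asymp n^{-1/3}$, and that $cn^{1/3}\le t_n\le Cn^{1/3}$ for some $c,C>0$.

Finally, fix an integer $B$ with $cB^{1/3}\ge2C$. Then
$$
2Cn^{1/3}\le t_{Bn}\le t_n+Bn\gamma_n\le Cn^{1/3}+Bn\gamma_n,
$$
so $\gamma_n\ge(C/B)\,n^{-2/3}$. ∎

## 6 Discussion

### 6.1 The assumptions of Theorem 1

For $\gamma_n=\gamma_1n^{-\beta}$, the assumption that $S$ has empty interior cannot be removed. If $z$ is an interior minimiser, then $\bar l_\gamma(z)=O(\gamma^j)$ for every $j$. By (3), $\|\theta_n-z\|$ converges for all $z$ in a ball, and so $\theta_n$ converges. A unique minimiser also gives convergence, by Corollary 1. For these schedules there is therefore no counterexample in dimension one.

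Nor can $C^\infty$ be replaced by real-analytic. The minimisers of an analytic $l\in\mathcal L$ form an affine subspace. By convexity, $l$ is invariant along the directions of this subspace, so Algorithm 1 does not move in them. In the orthogonal directions the minimiser is unique. The iterates thus converge for every schedule.

We have not treated coercive $C^\infty$ objectives in dimension two.

### 6.2 Inexact integration

By Lemma 3, the maps $\theta\mapsto\theta-\gamma_n\nabla l_{\gamma_n}(\theta)$ are non-expansive. Suppose that the steps of Algorithm 1 are computed with errors $\varepsilon_n$, where $\sum\|\varepsilon_n\|<\infty$. After time $m$, the computed sequence stays within $\sum_{n\ge m}\|\varepsilon_n\|$ of the exact run restarted at that time. Since our proofs cover runs started at any time, Theorems 1 and 2 extend to such sequences.

Monte Carlo integration with a fixed sample size generally produces non-summable errors, and our results do not cover it.

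## Appendix A. Notation

- $\|\cdot\|$ is the Euclidean norm, $\Delta$ is the Laplacian, and $t^+=\max\{t,0\}$.
- $a_n\asymp b_n$ means that $a_n/b_n$ is bounded above and below by positive constants for large $n$.
- $c$ and $C$ denote positive constants whose values may change between occurrences.
- For a function $g$, we write $g_\gamma$ and $\bar g_\gamma$ for its Laplace functional and Gaussian average, as in Section 1.1.
- $\operatorname{Ent}(V)=\mathbb E[V\log V]-\mathbb EV\log\mathbb EV$ for a positive random variable $V$.
- A function is coercive if it tends to $+\infty$ at infinity.
- An accumulation point of a sequence is the limit of a subsequence.

## References

Ackermann, J. and Peluchetti, S. (2026). Bridging spherical black-box optimizers. arXiv:2606.25761.

Andrieu, C., Chopin, N., Fincato, E. and Gerber, M. (2024). Gradient-free optimisation via integration. arXiv:2408.00888.

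Andrieu, C., Chopin, N., Fincato, E. and Gerber, M. (2025). Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225.

Attouch, H. and Cominetti, R. (1996). A dynamical approach to convex minimization coupling approximation with the steepest descent method. *Journal of Differential Equations*, 128, 519–540.

Baillon, J.-B. and Cominetti, R. (2001). A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming. *Journal of Functional Analysis*, 187, 263–273.

Bolte, J. and Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195, 553–603.

Combettes, P. L. (2001). Quasi-Fejérian analysis of some optimization algorithms. In *Inherently Parallel Algorithms in Feasibility and Optimization and their Applications*, 115–152. Elsevier.

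Cominetti, R. (1997). Coupling the proximal point algorithm with approximation methods. *Journal of Optimization Theory and Applications*, 95, 581–600.

Fiedler, C. and Borghi, G. (2026). Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1061–1083.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. American Mathematical Society.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 127–152.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 335–343.

Tran-Dinh, Q. (2017). Adaptive smoothing algorithms for nonsmooth composite convex minimization. *Computational Optimization and Applications*, 66, 425–451.

Wang, M., Chakraborty, P. and Shanbhag, U. V. (2026). Complexity guarantees for zeroth-order methods via exponentially-shifted Gaussian smoothing: mitigating dimension-dependence and incorporating decision-dependence. arXiv:2604.15525.

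Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.

Zhang, L., Li, B., Thekumparampil, K. K., Oh, S., Muehlebach, M. and He, N. (2025). Zeroth-order optimization finds flat minima. arXiv:2506.05454.
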